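# Sharp Robustness of Localized Support Vector Machines and the Shape of the Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized support vector machines have a bounded influence function, but the known bounds grow like $1/\lambda$ as the regularization parameter $\lambda$ tends to zero. This article determines the true growth for the Gaussian kernel and the logistic loss on a ball in $\mathbb R^d$. Let $m=\ln(1/\lambda)/\ln\ln(1/\lambda)$. For regions of diameter at most $h$, no choice of regions and weights brings the influence function below the order $h^{-d}m^{d+1}$. For regular distributions, rounded overlapping regions attain this order, whereas Voronoi cells and cubes give $m^{2d}$. Overlap is nevertheless not necessary: in every dimension we construct a partition into arbitrarily small semialgebraic cells which attains the optimal exponent $d+1$.

## 1 Introduction

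This paper asks how far the robustness guarantees for localized support vector machines (SVMs) can be improved. Such a method covers the input space by possibly overlapping regions, learns one SVM per region, and combines the results by weights. Dumpert and Christmann (2018) proved its consistency and bounded its maxbias. Dumpert (2019) bounded its influence function. Köhler and Christmann (2022) also allowed the kernels, the regularization parameters and the regions to be perturbed. In all of these results the effect of changing the distribution is bounded by a multiple of $1/\lambda$, whatever the shape of the regions.

We find the exact order in the standard example of Dumpert (2019), the Gaussian kernel with the logistic loss. It is a power of
$$m:=\frac{\ln(1/\lambda)}{\ln\ln(1/\lambda)},$$
and the shape of the regions decides which power. The exponent is always at least $d+1$. Rounded overlapping regions attain $d+1$, but a single corner in a partition raises the exponent to at least $2d$. As cells which fit together seem bound to have corners, one might expect that optimal robustness requires overlap. Our main construction shows that it does not. If neighbouring cells exchange thin fins, so that each corner is faced by its mirror image, the exponent drops to $d+1$ for all cells at once.

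The proofs compare the influence function with Christoffel functions of polynomials. For a single domain, the polynomial exponents $d+1$ (balls) and $2d$ (polytopes) are known, as is the minimality of $d+1$; see Ditzian and Prymak (2016) and Cohen and Dolbeault (2020). We are not aware of an earlier tiling by small cells which all have the minimal exponent. The soft cells of Domokos et al. (2024) address the related problem of reducing the number of corners in a tiling. Pauwels, Bach and Vert (2018) related kernel leverage scores to regularized Christoffel functions. They treated Sobolev-type kernels and left the behaviour at the boundary of the support open. The effective degree $m$ is familiar from the covering numbers of the Gaussian RKHS (Kühn, 2011).

Section 2 collects notation and known facts. Section 3 contains the results on the influence function, Section 4 constructs the partition, and Section 5 gives a summary.

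## 2 Prerequisites

### 2.1 Support vector machines

Fix $\gamma>0$ and let $H$ be the reproducing kernel Hilbert space (RKHS) of $k(x,x')=\exp(-\gamma^{-2}|x-x'|^2)$ on $\mathbb R^d$. The input space $\mathcal X\subset\mathbb R^d$ is closed. We use either of the logistic losses
$$L(y,t)=\ln(1+e^{-yt}),\quad \mathcal Y=\{-1,1\},\qquad\text{or}\qquad L(y,t)=2\ln\cosh\tfrac{y-t}2,\quad \mathcal Y=\mathbb R,$$
and write $L^*(y,t)=L(y,t)-L(y,0)$. The derivatives in $t$ satisfy $|L'|\le1$ and $0<L''\le\frac12$. For every bounded set of values $t$ there are labels $y_+,y_-$ such that, on this set,
$$L'(y_-,t)-L'(y_+,t)\ge1. \tag{1}$$
Indeed, take $y_\pm=\pm1$ for classification and let $y_\pm\to\pm\infty$ for regression.

### 2.2 Localized approaches and regionalization

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ with marginal $P^{\mathcal X}$. A *regionalization* is a finite cover of $\mathcal X$ by closed sets $\mathcal X_b\subset\mathcal X$ with $p_b:=P^{\mathcal X}(\mathcal X_b)>0$. We call it a *partition* if different regions intersect in Lebesgue null sets. *Weights* are measurable functions $w_b\ge0$ with $\sum_bw_b=1$ and $w_b=0$ outside $\mathcal X_b$.

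Let $P_b$ be $P$ conditioned on $\mathcal X_b\times\mathcal Y$. The local SVM $f_b$ minimizes $\int L^*(y,f(x))\,dP_b+\lambda\|f\|_H^2$ over $H$. Equivalently, it minimizes
$$J_b(f):=\int_{\mathcal X_b\times\mathcal Y}L^*(y,f(x))\,dP(x,y)+\lambda p_b\|f\|_H^2 .$$
Using the RKHS of the restricted kernel instead gives the same function on $\mathcal X_b$. The composed predictor is $f^{comp}_{P}:=\sum_bw_bf_b$.

### 2.3 Polynomials and the Gaussian RKHS

Let $\Pi_n$ be the space of real polynomials of total degree at most $n$, and let $S$ be the unit ball of $\mathbb R^d$. All balls $B(x,r)$ are closed. The constants $c,C>0$ may change from line to line and never depend on $n$ or $\lambda$.

We use Bernstein's classical growth inequality. For every real ball $B$ and every bounded set $U\subset\mathbb C^d$ there is a $C$ with
$$\sup_U|q|\le C^n\sup_B|q|,\qquad q\in\Pi_n,\ n\ge0. \tag{2}$$

For a compact set $A$ of positive volume define
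$$K_n(A,z):=\sup_{0\ne q\in\Pi_n}\frac{q(z)^2}{\int_Aq^2\,dx},\qquad K_n(A):=\sup_{z\in A}K_n(A,z).$$
The function $K_n(A,z)$ is the reciprocal of the Christoffel function. It is continuous in $z$, increasing in $n$ and decreasing in $A$. The following facts are Theorems 4.1, 6.3, 4.6 and Lemma 6.1 of Ditzian and Prymak (2016), after scaling.

**Proposition 2.1.** *Let $n\ge1$.*

*(a) A ball $A$ of radius $r$ satisfies $K_n(A)\le C_d\,r^{-d}n^{d+1}$.*

*(b) If $A$ is a cube of side $s$ and $z$ is the centre of a facet, then $K_n(A,z)\ge c_d\,s^{-d}n^{d+1}$.*

*(c) A convex body $A$ satisfies $K_n(A)\le C_A\,n^{2d}$.*

*(d) There is a univariate polynomial $\pi_n$ of degree at most $n$ with $\pi_n(0)=1$ and $|\pi_n(s)|\le C_d(1+n^2s)^{-d}$ on $[0,1]$.*

**Lemma 2.2.** *There is a constant $C=C(d,\gamma)$ such that the following holds for $n\ge1$.*

*(a) For every $f\in H$ there is a $q\in\Pi_n$ with $\sup_S|f-q|\le C^nn^{-n/2}\|f\|_H$.*

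*(b) For $q\in\Pi_n$ and $z\in S$ we have $\|q\,k(\cdot,z)\|_H\le C^nn^{n/2}\sup_S|q|$.*

*Proof.* The functions $\big((2/\gamma^2)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha k(x,0)$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H$ (Steinwart and Christmann, 2008, Theorem 4.42). By the Cauchy–Schwarz inequality, $f$ extends to an entire function with $|f(\zeta)|\le\|f\|_H\,e^{2|\zeta|^2/\gamma^2}$. Cauchy's estimate with radius $2\sqrt n$ bounds its homogeneous Taylor term of degree $l$ on $S$ by $\|f\|_H\,e^{8n/\gamma^2}(2\sqrt n)^{-l}$. Summing over $l>n$ gives (a).

For (b), write $q=\sum a_\alpha(x-z)^\alpha$. By (2) and Cauchy's estimate, $|a_\alpha|\le C^n\sup_S|q|$. The norm of $H$ is translation invariant, so $\|q\,k(\cdot,z)\|_H^2=\sum a_\alpha^2\,\alpha!\,(\gamma^2/2)^{|\alpha|}$. Finally, $\alpha!\le n^n$. ∎

Since $m\ln m\sim\ln(1/\lambda)$, we have for fixed $\theta,C>0$ and $\lambda\to0$
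$$n\sim\theta m\quad\Longrightarrow\quad C^nn^n=\lambda^{-\theta+o(1)}. \tag{3}$$

## 3 Robustness in terms of the influence function

**Definition 3.1.** The influence function of the composed predictor and its gross-error sensitivity are
$$\mathrm{IF}_{z,y}:=\lim_{\varepsilon\searrow0}\frac{f^{comp}_{(1-\varepsilon)P+\varepsilon\delta_{(z,y)}}-f^{comp}_P}{\varepsilon},\qquad \Gamma(\lambda):=\sup_{(z,y)\in\mathcal X\times\mathcal Y}\|\mathrm{IF}_{z,y}\|_{L^\infty(P^{\mathcal X})}.$$

The influence function and the norm are those of Dumpert (2019). To compute $\Gamma$, equip $H$ with the equivalent Hilbert norm
$$\|f\|_b^2:=\int_{\mathcal X_b\times\mathcal Y}L''(y,f_b(x))f(x)^2\,dP(x,y)+2\lambda p_b\|f\|_H^2$$
and let $G_b$ be its reproducing kernel. Thus $G_b(z,z)=\sup_{f\ne0}f(z)^2/\|f\|_b^2$.

**Proposition 3.2.** *The influence function exists, and for $P^{\mathcal X}$-almost all $z$,*
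$$\frac12\sum_bw_b(z)G_b(z,z)\ \le\ \Gamma(\lambda)\ \le\ 2\max_b\sup_{x\in\mathcal X_b}G_b(x,x).$$

*Proof.* Write $\Phi(x)=k(\cdot,x)$. By Christmann, Van Messem and Steinwart (2009, Theorem 10), the influence function of the SVM at $P_b$ exists in $H$ and equals
$$M_b^{-1}\Big(\mathbb E_{P_b}\big[L'(Y,f_b(X))\Phi(X)\big]-L'(y,f_b(z))\Phi(z)\Big),$$
where $M_b=2\lambda\,\mathrm{id}+\mathbb E_{P_b}\big[L''(Y,f_b(X))\langle\Phi(X),\cdot\rangle_H\Phi(X)\big]$.

If $z\notin\mathcal X_b$, contaminating $P$ leaves $P_b$ unchanged. Otherwise it contaminates $P_b$ by the amount $\varepsilon/((1-\varepsilon)p_b+\varepsilon)\sim\varepsilon/p_b$. As $G_b(\cdot,z)=p_b^{-1}M_b^{-1}\Phi(z)$, we obtain
$$\mathrm{IF}_{z,y}(x)=\sum_{b:\,z\in\mathcal X_b}w_b(x)\Big(\mathbb E_{P_b}\big[L'(Y,f_b(X))G_b(x,X)\big]-L'(y,f_b(z))G_b(x,z)\Big). \tag{4}$$
The upper bound follows from $|L'|\le1$ and $G_b(x,z)^2\le G_b(x,x)G_b(z,z)$.

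For the lower bound put $\omega(x):=(x,(w_b(x))_b)$. For almost every $z$, the point $\omega(z)$ lies in the support of the image of $P^{\mathcal X}$ under $\omega$. For fixed $(z,y)$, the expression (4) is a continuous function of $\omega(x)$. Hence $|\mathrm{IF}_{z,y}(z)|\le\Gamma(\lambda)$ for these $z$ and all $y$. By (1), there are labels with
$$\mathrm{IF}_{z,y_+}(z)-\mathrm{IF}_{z,y_-}(z)\ge\sum_bw_b(z)G_b(z,z).\qquad∎$$

Note that the calculation in Dumpert (2019) contaminates each affected $P_b$ by the amount $\varepsilon$, so the factor $1/p_b$ is absent there. This amounts to replacing $G_b$ by $p_bG_b$. For a fixed regionalization it changes none of the orders in $\lambda$ below.

If $P^{\mathcal X}$ has unbounded support, the known order $1/\lambda$ cannot be improved. Indeed, $\|\Phi(z)\|_b^2\to2\lambda p_b$ as $|z|\to\infty$, so Proposition 3.2 gives $\Gamma(\lambda)\ge1/(4\lambda)$. **From now on, $\mathcal X=S$.** We call $P$ *regular* if it satisfies the following assumptions.

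**(P1)** $P^{\mathcal X}$ has a Lebesgue density $\varrho$ which is bounded and bounded away from zero on $S$.

**(P2)** There is an $f^*\in C^{d+1}(\mathbb R^d)$ with $\mathbb E[L'(Y,f^*(x))\mid X=x]=0$ for almost all $x\in S$. In other words, the Bayes function is smooth.

**(P3)** For some $y_0$ we have $P(|Y|\le y_0\mid X=x)\ge\frac12$ for almost all $x\in S$. This is automatic for classification.

For regular $P$ there is an $a=a(P)>0$ such that, for almost all $x\in S$,
$$\varrho(x)\,\mathbb E[L''(Y,t)\mid X=x]\ge a\qquad\text{whenever }|t|\le T:=\sup_S|f^*|+3. \tag{5}$$

**Proposition 3.3 (Reduction to polynomials).**

*(a) Let $P^{\mathcal X}$ have a density bounded by $\beta$, and let $A$ be compact with nonempty interior. There is a $\lambda_0=\lambda_0(A,\beta,\gamma)>0$ such that every region with $P^{\mathcal X}(\mathcal X_b\setminus A)=0$ satisfies*
$$G_b(z,z)\ge\beta^{-1}K_{\lfloor m/2\rfloor}(A,z),\qquad z\in S,\ \lambda\le\lambda_0.$$

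*(b) Let $P$ be regular and $K_n(\mathcal X_b)=O(n^{2d})$. Then, for all sufficiently small $\lambda$,*
$$\sup_{z\in\mathcal X_b}G_b(z,z)\le 2a^{-1}K_{\lceil2m\rceil}(\mathcal X_b).$$

*Proof.* (a) Let $n=\lfloor m/2\rfloor$ and let $q\in\Pi_n$ satisfy $\int_Aq^2=1$. Proposition 2.1(a), applied to a ball in $A$, and (2) give $\sup_S|q|\le C^n$. The function $f=q\,k(\cdot,z)$ has $f(z)=q(z)$ and $|f|\le|q|$. By Lemma 2.2(b) and (3),
$$\|f\|_b^2\le\beta/2+\lambda^{1/2+o(1)}\le\beta .$$
Now take the supremum over $q$.

(b) Write $D=\mathcal X_b$, $K=K_{\lceil2m\rceil}(D)$ and
$$E(g):=a\int_Dg^2\,dx+2\lambda p_b\|g\|_H^2 .$$
By Lemma 2.2(a) and (3), every $g\in H$ is within $\tau\|g\|_H$ on $S$ of a polynomial of degree $\lceil2m\rceil$, where $\tau=\lambda^{1+o(1)}$. Using $K\ge1/\mathrm{vol}(D)$, we get
$$\sup_D|g|\le K^{1/2}\big(\|g\|_{L^2(D)}+2\,\mathrm{vol}(D)^{1/2}\tau\|g\|_H\big).$$
Since $\tau^2=o(\lambda)$, it follows for small $\lambda$ that
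$$\sup_Dg^2\le2a^{-1}K\,E(g),\qquad g\in H. \tag{6}$$
It remains to prove
$$\sup_D|f_b|\le T-1, \tag{7}$$
for then (5) gives $E(g)\le\|g\|_b^2$, and (6) yields the claim.

By Jackson's theorem, a polynomial $q$ of degree $\lfloor m/2\rfloor$ approximates $f^*/k(\cdot,0)$ uniformly on $S$ with error $O(m^{-d-1})$. The function $u=q\,k(\cdot,0)$ therefore satisfies
$$\sup_S|u-f^*|=O(m^{-d-1}),\qquad\lambda\|u\|_H^2\le\lambda^{1/2+o(1)}.$$
By (P2), $|\mathbb E[L'(Y,u(x))\mid X=x]|\le\frac12|u(x)-f^*(x)|$. The Cauchy–Schwarz inequality now gives
$$|J_b'(u)g|\le Cm^{-d-1}E(g)^{1/2},\qquad g\in H .$$

Suppose that $\sup_D|f_b-u|>1$, and let $g$ be the positive multiple of $f_b-u$ with $\sup_D|g|=1$. Convexity, Taylor's formula and (5) give
$$0\ge J_b(u+g)-J_b(u)\ge J_b'(u)g+\tfrac12E(g).$$
Thus $E(g)=O(m^{-2d-2})$. As $K=O(m^{2d})$, this contradicts (6) for small $\lambda$. Hence $\sup_D|f_b-u|\le1$, which implies (7). ∎

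**Theorem 3.4 (Lower bound).** *Let $P^{\mathcal X}$ have a density bounded by $\beta$, and let $h>0$. There is a $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$, all regionalizations with diameters at most $h$, and all weights,*
$$\Gamma(\lambda)\ge c_d\,\beta^{-1}h^{-d}m^{d+1}.$$

Note that nothing is assumed about the distribution of $Y$ given $X$. The regions, their number and the weights may all be tuned to $\lambda$.

*Proof.* Let $z_0$ maximize the first coordinate on the support of $P^{\mathcal X}$. It is the centre of a facet of the cube $A=z_0+[-4h,0]\times[-2h,2h]^{d-1}$. By Proposition 2.1(b) and continuity,
$$K_{\lfloor m/2\rfloor}(A,z)\ge c_d\,h^{-d}m^{d+1}$$
on a neighbourhood $U\subset B(z_0,h)$ of $z_0$. This neighbourhood has positive $P^{\mathcal X}$-measure. Every region which meets $U$ lies in $B(z_0,2h)$, and therefore in $A$ up to a $P^{\mathcal X}$-null set. Apply Propositions 3.3(a) and 3.2, and use $\sum_bw_b(z)=1$. ∎

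**Theorem 3.5 (Rounded regions).** *Let $P$ be regular and let every region be a union of balls of radius $r$. Then, for all weights and all sufficiently small $\lambda$,*
$$\Gamma(\lambda)\le C_d\,a^{-1}r^{-d}m^{d+1}.$$

*Proof.* By monotonicity and Proposition 2.1(a), $K_n(\mathcal X_b)\le C_d\,r^{-d}n^{d+1}$. Apply Propositions 3.3(b) and 3.2. ∎

For $h\le2$, such regions exist with diameter at most $h$ and $r=h/4$. To obtain them, divide $B(0,1-r)$ into compact cells of diameter at most $h/2$ and take their closed $r$-neighbourhoods. Hence Theorem 3.4 is sharp both in $\lambda$ and in $h$.

We turn to partitions. A point $v$ in the closure of the interior of $\mathcal X_b$ is a *corner* of $\mathcal X_b$ if there is a linear form $\ell$ with $\ell(x-v)\ge|x-v|$ for all $x\in\mathcal X_b$ near $v$.

**Theorem 3.6 (Corners).** *Let $P$ be regular and let the regionalization be a partition.*

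*(a) If some region has a corner, then $\Gamma(\lambda)\ge c\,m^{2d}$ for all sufficiently small $\lambda$.*

*(b) If all regions are convex and one of them does not meet the unit sphere, then $\Gamma(\lambda)\asymp m^{2d}$ as $\lambda\to0$.*

*Proof.* (a) For large $C$, the quadratic $s(x)=\ell(x-v)+C|x-v|^2$ satisfies $s(x)\ge|x-v|$ on all of $\mathcal X_b$. Put $q=\pi_n(s/\max_{\mathcal X_b}s)\in\Pi_{2n}$, with $\pi_n$ from Proposition 2.1(d). Then $q(v)=1$ and
$$\int_{\mathcal X_b}q^2\,dx\le C\int_{\mathbb R^d}(1+cn^2|x|)^{-2d}\,dx\le Cn^{-2d}.$$
So $K_{\lfloor m/2\rfloor}(\mathcal X_b,z)\ge c\,m^{2d}$ in a neighbourhood of $v$. This neighbourhood meets $\mathcal X_b$ in a set of positive measure, and $w_b=1$ almost everywhere on $\mathcal X_b$. Apply Proposition 3.3(a) with $A=\mathcal X_b$, and then Proposition 3.2.

(b) The upper bound follows from Propositions 2.1(c), 3.3(b) and 3.2. For the lower bound, let $\mathcal X_b$ miss the sphere. For each $b'\ne b$, choose a closed half-space which contains $\mathcal X_b$ and whose interior misses $\mathcal X_{b'}$. Let $W$ be the intersection of these half-spaces. Interior points of $W$ in $S$ belong to no other region, so $W\cap S=\mathcal X_b$. As $W$ is convex and $W\cap S$ misses the sphere, $W=\mathcal X_b$. Thus $\mathcal X_b$ is a polytope, and its vertices are corners. ∎

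Bending the boundaries does not help in the plane. Suppose that the disc is partitioned into piecewise smooth Jordan domains of diameter less than $2$. Then two of them meet on the unit circle. Their interior angles at that point add up to at most $\pi$, so one of them has a corner. The next theorem escapes this obstruction by using cells which are pinched.

**Theorem 3.7 (Optimal partitions).** *Let $d\ge2$ and $h>0$. There is a partition of $S$ into finitely many compact semialgebraic sets $\mathcal X_b$, with nonempty interior and diameter at most $h$, such that*
$$K_n(\mathcal X_b)\le C\,n^{d+1}\qquad\text{for all $b$ and all }n\ge1. \tag{8}$$
*For this partition, $\Gamma(\lambda)\asymp m^{d+1}$ as $\lambda\to0$ for every regular $P$.*

The partition depends only on $d$ and $h$. It is constructed in Section 4, where (8) is proved. The last assertion then follows from Propositions 3.3(b) and 3.2 and Theorem 3.4.

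The upper bounds carry over to a positive amount of contamination, that is, to the maxbias.

**Corollary 3.8.** *Let $P$ be regular and let the regions be those of Theorem 3.5 or 3.7. For all sufficiently small $\lambda$, all $\varepsilon\le c\,m^{-d-1}$ and all distributions $Q$ on $S\times\mathcal Y$,*
$$\sup_S\big|f^{comp}_{(1-\varepsilon)P+\varepsilon Q}-f^{comp}_P\big|\le C\varepsilon\,m^{d+1}.$$

*Proof.* We keep the notation of the proof of Proposition 3.3(b) and may assume $\varepsilon\le\frac12$. The contaminated local SVM $\tilde f_b$ minimizes
$$\tilde J(f)=(1-\varepsilon)J_b(f)+\varepsilon\int_{D\times\mathcal Y}\big(L^*(y,f(x))+\lambda\|f\|_H^2\big)\,dQ .$$
Let $g=\theta(\tilde f_b-f_b)$ with the largest $\theta\le1$ for which $\sup_D|g|\le1$. From $J_b'(f_b)=0$ we get $|2\lambda\langle f_b,g\rangle_H|\le\sup_D|g|$. Convexity, (5) and (7) then give
$$0\ge\tilde J(f_b+g)-\tilde J(f_b)\ge\tfrac14E(g)-2\varepsilon\sup_D|g| .$$
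By (6), $\sup_D|g|\le16\varepsilon K/a\le C\varepsilon m^{d+1}$. For small $c$ this is less than $1$, so $\theta=1$. Averaging with the weights finishes the proof. ∎

**Example 3.9.** Let $P$ be regular and $d\ge2$. For sample size $N$, the choice $\lambda=N^{-1/3}$ meets the consistency conditions on $\lambda$ in Dumpert and Christmann (2018). The known bound on $\Gamma$ then has order $N^{1/3}$. The true order is $(\ln N/\ln\ln N)^{2d}$ for a fixed Voronoi partition with an interior cell. It is $(\ln N/\ln\ln N)^{d+1}$ for the regions of Theorems 3.5 and 3.7.

We can also compare the localized SVM with the global one. The latter has the single region $S$, and hence $\Gamma(\lambda)\asymp m^{d+1}$. Localizing to diameter $h$ costs at least a factor of order $h^{-d}$. Localizing to convex cells as in Theorem 3.6(b) costs a factor of order $m^{d-1}$, which is unbounded for $d\ge2$. Neither loss is visible in the comparison of upper bounds made in Dumpert (2019).

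## 4 Optimal regions without overlap

This section proves (8). Constants may depend on $d$ and $h$.

The idea is as follows. A polynomial of degree $n$ which is bounded on a truncated cone can change substantially within distance $n^{-2}$ of the tip. At the tip of a double cone it needs distance $n^{-1}$. We therefore start from a grid of cubes and give every cell double cones along all of its faces of codimension at least two. To deal with the boundary of $S$, we use the standard device of regarding the ball as a folded sphere.

### 4.1 Construction

Consider the closed unit cubes of the grid $\mathbb Z^d$. A *ridge* is a closed face of such a cube of dimension at most $d-2$. Let $Z$ be the union of all ridges and put $r(u)=\operatorname{dist}(u,Z)\le1$. If $u$ lies in a cube, this distance is attained on a ridge of that cube.

**Pyramids.** Let $F$ be a ridge of $Q_0=[0,1]^d$, and let $I$ be the set of coordinates which are constant on $F$. Since $|I|\ge2$, we can choose $2^d$ pairwise non-proportional vectors $v^j\in[\frac18,\frac16]^I$. Define $a_{F,j}\in Q_0$ as follows. For $i\notin I$, its $i$-th coordinate is $\frac12$. For $i\in I$, its $i$-th coordinate has distance $v_i^j$ from the value on $F$.

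Consider a point $u=(1-\tau)x+\tau a_{F,j}$ of the pyramid $\operatorname{conv}(F,a_{F,j})$, with $x\in F$ and $\tau>0$. The numbers $\delta_i=\operatorname{dist}(u_i,\{0,1\})$ satisfy
$$\delta_i=\tau v_i^j\quad(i\in I),\qquad\delta_i\ge\tau/2\quad(i\notin I).$$
Hence $I=\{i:\delta_i<2\min_l\delta_l\}$, and $u$ determines both $F$ and $j$. So different pyramids meet only in $Z$.

**Fins.** For $0<\eta\le\frac1{16}$ define the *fin*
$$\operatorname{conv}\big(F\cup B(a_{F,j},\eta)\big)=\bigcup_{x\in F,\ 0\le\tau\le1}B\big((1-\tau)x+\tau a_{F,j},\,\tau\eta\big). \tag{9}$$
The ball with parameter $\tau$ lies in $Q_0$, at distance at least $\tau/16\ge\tau\eta$ from $\partial Q_0$.

Call the fins and the facets of $Q_0$ its *obstacles*. We claim that, for small $\eta$, there is a $c_1\in(0,1]$ such that any two different obstacles satisfy
$$\operatorname{dist}(u,O)+\operatorname{dist}(u,O')\ge c_1r(u),\qquad u\in Q_0. \tag{10}$$

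First replace the fins by their pyramids. The obstacles are then polytopes whose pairwise intersections lie in $Z$. For intersecting polytopes, the error bound of Hoffman (1952) gives
$$\operatorname{dist}(u,O\cap O')\le C\big(\operatorname{dist}(u,O)+\operatorname{dist}(u,O')\big).$$
Disjoint polytopes have positive distance. So (10) holds in this case, with some constant $c_0\le1$.

Next, each point $u'$ of a fin is within $16\eta\,r(u')$ of its pyramid. Taking $u'$ nearest to $u$ gives
$$\operatorname{dist}(u,\text{pyramid})\le2\operatorname{dist}(u,\text{fin})+16\eta\,r(u).$$
We fix $\eta\le c_0/64$ and obtain (10) with $c_1=c_0/4$.

**Stars.** Carry the fins to all other cubes by reflections in the grid hyperplanes. The *core* of a cube is the cube minus the interiors of its fins. For a ridge $F$ and an index $j$, the *star* $T_{F,j}$ is the union of the $j$-th fins on $F$ in all cubes containing $F$.

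Stars contain double cones. Let $c_F$ be the centre of $F$. By reflection, $T_{F,j}$ contains two fins whose defining balls have centres $c_F+\nu$ and $c_F-\nu$, where $\nu\perp F$. Only finitely many vectors $\nu$ occur. For $x\in F$, let $\delta(x)\le\frac12$ be the distance from $x$ to the relative boundary of $F$, with $\delta(x)=\frac12$ if $F$ is a vertex. Then
$$x+sw\in T_{F,j}\qquad\text{for }|s|\le\delta(x),\ w\in B(\nu,\eta). \tag{11}$$
Indeed, for $0\le s\le\delta(x)$ the point $x'=(x-sc_F)/(1-s)$ lies in $F$, and $x\pm sw=(1-s)x'+s(c_F\pm w)$.

**Colours.** Write $u=(\hat u,t)\in\mathbb R^{d-1}\times\mathbb R$. Mirror images will refer to the hyperplane $t=0$. Let $R$ be a large integer. Give each pair consisting of a cube in $[-R,R]^d$ and its mirror image a colour $b\ge1$ of its own. Give all other cubes the colour $0$.

For each ridge $F$, colour its $2^d$ stars so that exactly the colours of the cubes containing $F$ occur. Do this symmetrically under mirroring. This is possible because a star on a ridge in $\{t=0\}$ is its own mirror image.

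Let $A_b$ be the union of all cores and stars of colour $b$. These sets are closed and mirror symmetric, and they cover $\mathbb R^d$. By (10), their pairwise intersections are null sets. Let $Z_b$ be the union of the ridges of the cubes of colour $b$. Each of these ridges carries a star of colour $b$, and no other ridge does.

**Folding.** Put $\kappa=\min\{h,1\}/(6\sqrt d)$ and
$$\phi(u)=\psi(\kappa u),\qquad\psi(u)=\frac{(2\hat u,\ |u|^2-1)}{1+|u|^2}.$$
The map $\psi$ is the inverse stereographic projection onto the unit sphere of $\mathbb R^{d+1}$, followed by deletion of the coordinate $2t/(1+|u|^2)$. It is even in $t$ and $2$-Lipschitz. It maps $\{t\ge0\}$ bijectively onto $S\setminus\{e_d\}$ and tends to $e_d=(0,\dots,0,1)$ at infinity. Its Jacobian is
$$|\det D\psi(u)|=2^{d+1}|t|\,(1+|u|^2)^{-d-1}. \tag{12}$$

Define $\mathcal X_b=\phi(A_b)$ for $b\ge1$ and $\mathcal X_0=\phi(A_0)\cup\{e_d\}$. Note that $A_0$ contains the complement of $[-R-1,R+1]^d$. The sets $\mathcal X_b$ are compact and semialgebraic, have nonempty interior, and form a partition of $S$. For $b\ge1$, the set $\mathcal X_b$ lies in the image of a cube of side $3$, so its diameter is at most $h$. The same diameter bound holds for $\mathcal X_0$ once $R$ is large enough.

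### 4.2 Proof of the polynomial inequality

The first lemma finds balls in $A_b$ which are as large as the distance to $Z_b$ allows.

**Lemma 4.1.** *For every $u\in A_b$ there are $x\in Z_b$ and $\rho\in[0,1]$ with $|u-x|\le C\rho$ and the following property. If $\rho>0$, then $A_b$ contains a ball $B$ of radius $\rho$ such that either*

*(i) $u\in B$ and $|t|\ge\rho$ on $B$, or*

*(ii) the centre of $B$ lies in $\{t=0\}$ and is within $\rho/4$ of $u$.*

*Proof.* For $u\in Z_b$ take $\rho=0$. If $u$ lies in a fin of colour $b$, the representation (9) gives (i) with $\rho=\tau\eta$.

In the remaining case, $u$ lies in the core of a cube $Q$ of colour $b$ and $r(u)>0$. Let $x$ be a nearest point on the ridges of $Q$, and put $s=c_1r(u)/3$. By (10), at most one obstacle of $Q$ meets $B(u,s)$.

Suppose that $|t(u)|\le s/8$. Then this obstacle is the facet of $Q$ in $\{t=0\}$. The ball of radius $\rho=s/2$ about $(\hat u,0)$ lies in the union of the core of $Q$ and its mirror image. This gives (ii).

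Suppose that $|t(u)|>s/8$, and put $\rho=s/24$. The obstacle, if there is one, is convex and does not contain $u$ in its interior. So there is a half-space with $u$ on its boundary whose interior misses the obstacle. For a facet we take the half-space pointing into $Q$, and if there is no obstacle we take any half-space. The ball of radius $\rho$ in this half-space which touches $u$ lies in the core of $Q$. On it, $|t|\ge s/8-2\rho=\rho$. This gives (i). ∎

Now fix $b$ and $n\ge1$. Let $q\in\Pi_n$ satisfy $\max_{\mathcal X_b}|q|=1$, and put $g=q\circ\phi$. Then $g$ is even in $t$ and $|g|\le1$ on $A_b$.

On the tube $\Omega=\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta|<2\sqrt d\}$ we have
$$\operatorname{Re}(1+\kappa^2\zeta\cdot\zeta)\ge\tfrac34+\kappa^2|\operatorname{Re}\zeta|^2 .$$
So $\phi$ extends to a bounded holomorphic map on $\Omega$. Since $\mathcal X_b$ contains a ball, (2) gives
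$$|g|\le e^{Cn}\quad\text{on }\Omega. \tag{13}$$

The second lemma sharpens this bound near $Z_b$. Its passage from a family of complex lines to all directions is in the spirit of Sibony and Wong (1980).

**Lemma 4.2.** *For all $x\in Z_b$ and $\zeta\in\Omega$ we have $|g(\zeta)|\le Ce^{Cn|\zeta-x|}$.*

*Proof.* Let $x$ lie in a ridge $F$ of a cube of colour $b$. We use induction on $\dim F$ and may assume that $\delta:=\delta(x)>0$. First,
$$|g(\zeta)|\le Ce^{Cn(\delta+|\zeta-x|)},\qquad\zeta\in\Omega. \tag{14}$$
For a vertex this follows from (13). Otherwise it follows from the induction hypothesis at a nearest point of the relative boundary of $F$.

Take a star of colour $b$ on $F$, with $\nu$ as in (11), and let $w\in B(\nu,\eta)$. The function $s\mapsto g(x+s\delta w)$ is holomorphic near the closed unit disc. By (14), its modulus is at most $e^M$ there, where $M=C(1+n\delta)$. By (11), its modulus is at most $1$ on $[-1,1]$. In each of the two half-discs, the harmonic measure of the arc at $s$ equals $\frac2\pi\big|\arg\frac{1+s}{1-s}\big|\le2|s|$. The maximum principle therefore gives
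$$|g(x+s\delta w)|\le e^{2M|s|},\qquad|s|\le1 .$$

Expand $g(x+\delta\xi)=\sum_lg_l(\xi)$ into homogeneous polynomials of degree $l$. For $0<\sigma\le1$, Cauchy's estimate gives $|g_l|\le\sigma^{-l}e^{2M\sigma}$ on $B(\nu,\eta)$. By (2) and homogeneity, there is a $C_1\ge1$ with
$$|g_l(\xi)|\le(C_1|\xi|/\sigma)^l\,e^{2M\sigma},\qquad\xi\in\mathbb C^d .$$
For $0<|\xi|\le1/(2C_1)$, choose $\sigma=2C_1|\xi|$ and sum over $l$. This yields
$$|g(x+\delta\xi)|\le2e^{4C_1M|\xi|}\le Ce^{Cn\delta|\xi|},$$
which is the claim for $|\zeta-x|\le\delta/(2C_1)$. For the remaining $\zeta$, the claim follows from (14). The induction has at most $d-1$ steps, so the constants stay bounded. ∎

*Proof of Theorem 3.7.* We have to show that $\int_{\mathcal X_b}q^2\,dx\ge cn^{-d-1}$. Choose $z\in\mathcal X_b$ with $|q(z)|=1$.

There is an $r_0\in(0,1)$ with $S\cap B(e_d,3r_0)\subset\mathcal X_0$. If $b=0$ and $|z-e_d|\le r_0$, then $z\in B((1-r_0)z,r_0)\subset\mathcal X_0$, and Proposition 2.1(a) gives the claim.

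Otherwise $z=\phi(u)$ for a point $u\in A_b$ in a fixed bounded set, and $|g(u)|=1$. By (12), it suffices to find a ball $B\subset A_b$, within a fixed distance of $u$, such that
$$\int_Bg^2\,|t|\,d\hat u\,dt\ge cn^{-d-1}. \tag{15}$$
Take $x$ and $\rho$ from Lemma 4.1. We distinguish two cases, using a small constant $c_2$ which is fixed in the first.

*Case 1: $\rho\le c_2/n$.* By Lemma 4.2 and Cauchy's estimate, $|\nabla g|\le Cn$ on the real ball $B(x,1/n)$. The point $x$ lies on a ridge which carries a fin of colour $b$. Let $B$ be the ball in (9) for this fin, this $x$, and $\tau=c_2/n$. Both $B$ and $u$ lie within $Cc_2/n$ of $x$. If $c_2$ is small enough, it follows that $|g|\ge\frac12$ on $B$. The ball has radius $\tau\eta$, and $|t|\ge\tau\eta$ on it. This proves (15).

*Case 2: $\rho>c_2/n$.* Let $B$ be the ball of Lemma 4.1. By Lemma 4.2 and $n\rho>c_2$, we have $|g|\le e^{Cn\rho}$ on the concentric complex ball of radius $2\rho$. Let $q_N$ be the Taylor polynomial of $g$ at the centre of $B$, of degree $N=\lceil C_2n\rho\rceil$. If $C_2$ is large, Cauchy's estimate gives
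$$\sup_B|g-q_N|\le e^{Cn\rho}2^{-N}\le2^{-N/2}. \tag{16}$$

Let $\mu$ be the measure on $B$ with density $\rho$ in case (i) and density $|t|$ in case (ii). Its density is at most $|t|$, and $\mu(B)\le C_d\rho^{d+1}$. We claim that
$$\int q_N^2\,d\mu\ge c_d\,(\rho/N)^{d+1}q_N(u)^2. \tag{17}$$

In case (i) this is Proposition 2.1(a). In case (ii), translate and scale so that $B=B(0,1)$ and $|u|\le\frac14$. As $q_N$ is even in $t$, it has the form $\tilde q(\hat u,t^2)$ with $\tilde q\in\Pi_N$. The substitution $s=t^2$ turns the left side of (17) into the integral of $\tilde q^{\,2}$ over
$$\{(\hat v,s):0\le s\le1-|\hat v|^2\}.$$
For our point $u=(\hat u,t)$, this set contains the ball of radius $\frac14$ about $(\hat u,t^2+\frac14)$. That ball contains $(\hat u,t^2)$, so Proposition 2.1(a) again gives (17).

Combining (16) and (17), we obtain
$$\|g\|_{L^2(\mu)}\ge\rho^{(d+1)/2}\Big(c_d\,N^{-(d+1)/2}\big(1-2^{-N/2}\big)-C_d\,2^{-N/2}\Big).$$
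Since $N\ge C_2c_2$, a sufficiently large fixed $C_2$ makes the right side at least $c\,(\rho/N)^{(d+1)/2}$. Finally, $N\le(C_2+c_2^{-1})\,n\rho$. This proves (15), and hence (8). ∎

Note that the pyramids have dimension at most $d-1$. By choosing $\eta$ small, the volume which the cells exchange can therefore be made arbitrarily small.

## 5 Summary

For Gaussian kernels, logistic losses and regular distributions on a ball, the bound $1/\lambda$ on the influence function of localized SVMs can be lowered to $(\ln(1/\lambda)/\ln\ln(1/\lambda))^{d+1}$. No choice of regions and weights lowers it further. Voronoi cells and cubes miss this optimum when $d\ge2$. It is attained by rounding the cells, which creates overlap, and also by exchanging fins between the cells, which does not.

The results are asymptotic in $\lambda$ for a fixed bandwidth. Unlike the earlier bounds, our upper bounds need assumptions on the distribution. For overlapping regions the dependence on the diameter is sharp as well. Whether a partition can also attain the factor $h^{-d}$ remains open.
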